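# The Price of an Unknown Delay Law in Bandits with Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit problem with composite anonymous feedback, the reward of each action is spread over $d$ rounds according to a delay law, and the learner sees only the total that arrives in each round. With $K$ stochastic arms and delays of order $d$, existing regret bounds pay at least an additive $Kd$, whatever the law. We ask how well a learner can do for each individual law without being told the law. We give one algorithm whose regret is, for every law and up to logarithmic factors, the minimax regret of a learner who knows that law plus $K\sqrt d+d\min\{K,d\}$. Neither term can be improved: up to logarithmic factors, and for $K$ between polylogarithmic and polynomial in $d$, this is the smallest valid additive term that is nondecreasing in $K$. For uniform or geometric delays, the algorithm replaces $Kd$ by $Kd^{2/3}+d\sqrt K$.

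## 1 INTRODUCTION

Many decisions are evaluated through totals that arrive late. Which advertisement produced today's sales? Which of last week's treatments moved a patient's glucose level? The effect of each decision unfolds over time and is mixed with the effects of the others.

Pike-Burke, Agrawal, Szepesvári, and Grünewälder (2018) formalize this as a stochastic bandit problem with *delayed, aggregated anonymous feedback*, and ask what the loss of attribution costs. Their algorithm holds each arm fixed until the rewards of earlier arms have mostly arrived. With $K$ arms, horizon $T$ and mean delay $\bar d$, its regret is $O(\sqrt{KT\log K}+K\bar d\log T)$. They leave lower bounds open. Later algorithms for the stochastic problem also wait out the delay.

Waiting can be wasteful. Suppose that every reward takes exactly $d-1$ rounds to arrive. A learner who knows this can attribute every reward and pays for the delay once, rather than once per arm. Other delay laws permit partial attribution. The cost of anonymity thus depends on the whole law. However, the law is seldom known, and anonymous data contain no individual delays from which to estimate it. We determine how much of the benefit of knowing the law can be recovered.

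### 1.1 Our Framework

A pull of arm $a$ produces a random reward of mean $\mu_a$, delivered in pieces over $d$ rounds. In expectation, a fraction $\nu(u)$ arrives after $u$ rounds. We call $\nu$ the *delay law*. A learner is *informed* if it knows $\nu$, and *blind* if it knows only $d$. We write $\mathrm{Reg}^*(\nu)$ for the minimax regret of informed learners.

**Example 1 (Uniform Response).** The effect of an action is spread evenly, so that $\nu(u)=1/d$ for $0\le u<d$.

**Example 2 (Fading Response).** The effect decays geometrically, so that $\nu(u)\propto(1-1/d)^u$ for $0\le u<d$.

**Example 3 (Staged Response).** A reward passes through $p$ independent stages, each with duration uniform on $\{0,\dots,d/p-1\}$.

### 1.2 Our Results

Our main result is that one blind learner competes with the informed learners of all laws at once.

**Theorem 1** (Informal, see Theorem 5). *There is a blind learner whose regret, for every delay law $\nu$, is*
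$$\tilde O\big(\mathrm{Reg}^*(\nu)+K\sqrt d+d\min\{K,d\}\big).$$

In particular, when $K\ge d^{3/2}$ and $T\ge Kd$, this learner is minimax optimal for every law, up to logarithmic factors.

The difficulty is circular. Measuring the law calls for two arms with different means, while comparing arms quickly calls for the law. We resolve this with a dichotomy. If the means are widely spread, a small random sample contains a pair of arms with which to measure the law. If they are not, then typical arms hardly interfere with each other, and they can be tested in large groups without using the law.

Next, we show that both additive terms are needed.

**Theorem 2** (Informal, see Theorem 6 and Corollary 1). *For $1\ll K\ll d$, there is a family of laws on which blind learners suffer regret $\tilde\Omega(Kd)$ and informed learners suffer far less. For $K\ge d$, the same holds with $K\sqrt d$ in place of $Kd$. In both cases the ratio can be polynomial in $d$.*

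The hard laws hide a small amount of mass on an arithmetic progression. For the laws in our examples, the same blind learner does better than Theorem 1 promises.

**Theorem 3** (Informal, see Theorem 7). *In Examples 1 and 2, the blind learner has regret $\tilde O(\sqrt{KT}+Kd^{2/3}+d\sqrt K)$. In Example 3, the exponent $2/3$ becomes $2p/(2p+1)$. These rates are optimal, even among informed learners, once $K$ exceeds $d$ by a logarithmic factor.*

We state the results formally in Sections 2 and 3 and prove them in the appendix.

### 1.3 Related Work

The closest work is that of Pike-Burke et al. (2018), in which each reward arrives in one piece. Garg and Akash (2019) treat rewards that arrive in several pieces. Wang, Wang, and Huang (2021) remove the need for a bound on the delay and allow laws that depend on the arm. They remark that no lower bound specific to stochastic anonymous feedback is known. These papers describe the law through its support or moments. Their assumptions are weaker than ours in some respects, and a bound in terms of the mean delay can be better than ours when the mean is far below $d$. They do not compare with a learner who knows the law.

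For adversarial rewards, Cesa-Bianchi et al. (2022) show that the minimax regret is $\tilde\Theta(\sqrt{dKT})$. Wan, Sun, and Zhang (2022) study adaptively chosen delays. When feedback is labeled by arm, delay costs an additive term (Joulani, György, and Szepesvári, 2013). Lancewicki et al. (2021) reduce that term to roughly the median delay, with no knowledge of the law.

Several of our tools come from elsewhere. The outer loop is phased elimination (Auer and Ortner, 2010), and our group test is CountSketch (Charikar, Chen, and Farach-Colton, 2002). Training with a pilot signal and regularized linear decoding are standard in communications (Hassibi and Hochwald, 2003; Verdú, 1998). Our lower bound for a known law uses the set-disjointness argument of Bar-Yossef et al. (2004). Price and Woodruff (2011) apply communication bounds of this kind to sparse recovery. Random dilations modulo a prime are used in sparse Fourier sampling (Gilbert et al., 2002).

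## 2 FRAMEWORK AND MAIN RESULTS

Let $K,d\ge2$ and $L=\lceil\log_2(2KTd)\rceil$. The letters $c,C$ denote positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm.

An *instance with law $\nu$* assigns to each arm $a\in[K]$ a distribution over nonnegative vectors $R=(R(0),\dots,R(d-1))$ such that
$$\sum_uR(u)\le1,\qquad \mathbb E R(u)=\mu_a\nu(u).$$
Rewards that arrive in one piece, after an independent delay drawn from $\nu$, are a special case.

**Algorithm 1: Bandits with composite anonymous feedback**

For $t=1,\dots,T$:

1. The learner pulls an arm $a_t$.
2. A vector $R_t$ is drawn independently from the distribution of $a_t$.
3. The learner observes $X_t=\sum_{0\le u<\min\{d,t\}}R_{t-u}(u)$.

The regret is $\mathrm{Reg}=\mathbb E\sum_t(\max_a\mu_a-\mu_{a_t})$. All learners know $K$, $T$ and $d$. The benchmark $\mathrm{Reg}^*(\nu)$ is the infimum over learners of the supremum of $\mathrm{Reg}$ over instances with law $\nu$.

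A learner in an ordinary Bernoulli bandit can simulate the delays. Hence the classical lower bound (Auer et al., 2002) gives
$$\mathrm{Reg}^*(\nu)\ge c\min\{T,\sqrt{KT}\}.\tag{1}$$

### 2.1 The Informed Benchmark

Let $H$ be the $2d\times d$ matrix with $H_{ts}=\nu(t-s)$. It consists of the first $d$ columns of a circulant matrix of size $2d$, whose eigenvalues are
$$\varphi_k=\sum_u\nu(u)e^{-i\pi ku/d},\qquad -d<k\le d.$$
For $B\in\{0,\dots,d\}$, let $\Pi_B$ be the orthogonal projection onto the frequencies $|k|\le B$, and let $H_B=\Pi_BH$. Thus $H_d=H$.

**Definition 1 (Design).** A *design* is a family of disjoint subsets of $[d]$, called *slots*. We identify it with the matrix $A$ whose columns are the indicators $\mathbf 1_S$ of its slots. Note that $\|A\|_F^2\le d$.

**Definition 2 (Resolution).** For a matrix $M$ with singular values $s_j$, let $\mathrm{df}(M)=\sum_js_j^2/(1+s_j^2)$. Define
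$$W_B(\Delta)=\max_A\mathrm{df}(\Delta H_BA),\qquad \Phi_B=\sup_{0<\Delta\le1}\Delta\min\Big\{T,\frac{Kd}{W_B(\Delta)}\Big\}.$$
We write $W=W_d$ and $\Phi=\Phi_d$.

The function $\mathrm{df}$ is the effective number of degrees of freedom in ridge regression. Informally, $W(\Delta)$ counts the arms that can be measured to accuracy $\Delta$ in $d$ rounds.

**Theorem 4.** *For every law, $\mathrm{Reg}^*(\nu)\le CL^2(\Phi+d)$. If $K\ge CLd$, then also $\mathrm{Reg}^*(\nu)\ge c\,\Phi/L^2$.*

### 2.2 A Blind Learner

The learner keeps a set of active arms, initially $[K]$, and runs phases with $\Delta=1/2,1/4,\dots$ until time $T$. In each phase it fixes an active *reference arm* $r$ and estimates $v_a=\mu_a-\mu_r$ for all active arms. Whenever an inactive arm is called for, it plays $r$ instead, so we set $v_a=0$ for inactive arms.

The subroutines below are specified in Appendix A.2. The threshold $\tau_g$ is a constant multiple of $\Delta/\sqrt g$.

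**Algorithm 2: One phase of Blind Elimination**

Let $g_0$ be the largest power of two not exceeding $\max\{1,\min\{\Delta\sqrt d,\sqrt K\}\}$. For $g=g_0,g_0/2,\dots,1$:

1. **Screen.** If $g\ge2$, search $O(Lg)$ random arms for a *pilot*, that is, an arm $b$ with $|v_b|\ge\tau_g$.
2. **Pool.** If $g=1$ or no pilot is found, estimate $v$ by testing arms in groups of $g$, and leave the loop.
3. **Train.** Use the pilot to compute an estimate $\hat H$ of $H_{B_g}$, where $B_g=\min\{d,\lfloor K/g\rfloor\}$.
4. **Decode.** If some design has $\mathrm{df}(\Delta\hat HA)\ge g$, use it to estimate $v$, and leave the loop.

After the loop, deactivate every arm whose estimate is more than $2\Delta$ below the largest estimate of an active arm.

**Theorem 5.** *For every law $\nu$ and every instance with that law, Blind Elimination satisfies:*

*(a) $\mathrm{Reg}\le CL^3\big(\Phi_B+K\sqrt d+d(B+1)\big)$ for every $B\in\{0,\dots,d\}$.*

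*(b) $\mathrm{Reg}\le CL^5\big(\mathrm{Reg}^*(\nu)+K\sqrt d+d\min\{K,d\}\big)$.*

### 2.3 Optimality

Let $L_0=\lceil\log_2(2Kd)\rceil$.

**Theorem 6.** *Let $\lambda\ge CL_0^2$ for a large enough constant $C$. Suppose that either*

*(a) $\lambda\le K\le d/\lambda^5$, and set $\Gamma=Kd$; or*

*(b) $K\ge d\ge\lambda^{14}$, and set $\Gamma=K\sqrt d$.*

*Then there are a horizon $T\le\Gamma$ and a finite family $\mathcal N$ of laws with the following properties. Every $\nu\in\mathcal N$ has $\mathrm{Reg}^*(\nu)\le CL_0^3\,\Gamma/\lambda$. Every blind learner has regret at least $c\,\Gamma/L_0^3$ on some instance whose law is in $\mathcal N$.*

**Corollary 1.** *Fix $c_0\ge1$. Suppose that a blind learner guarantees*
$$\mathrm{Reg}\le L^{c_0}\big(\mathrm{Reg}^*(\nu)+E(K,d)\big)$$
*for all $K,T,d,\nu$, where $E$ is nondecreasing in $K$. Then there is $c_1$ such that, for all large $d$ and all $\log^{c_1}d\le K\le d^{c_0}$,*
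$$E(K,d)\ge\frac{K\sqrt d+d\min\{K,d\}}{\log^{c_1}d}.$$

## 3 LAWS OF FINITE ORDER

We now evaluate Theorem 5(a) on the examples from the introduction.

**Definition 3 (Order).** A law has *order* $p\ge1$, with constants $\kappa_1,\kappa_2>0$, if $|\varphi_k|\le\kappa_2k^{-p}$ for all $k\in[d]$ and $|\varphi_k|\ge\kappa_1k^{-p}$ for all odd $k\in[d]$.

Summing a geometric series shows that Examples 1 and 2 have order $1$, and that Example 3 has order $p$. The constants depend only on the order.

**Theorem 7.** *If $\nu$ has order $p$, then Blind Elimination satisfies*
$$\mathrm{Reg}=O\Big(L^3\big(\sqrt{KT}+Kd^{2p/(2p+1)}+d\sqrt K\big)\Big).$$
*If $K\ge CLd$, then*
$$\mathrm{Reg}^*(\nu)=\Omega\Big(L^{-2}\min\big\{T,\sqrt{KT}+Kd^{2p/(2p+1)}\big\}\Big).$$
*The implied constants depend only on $p,\kappa_1,\kappa_2$, none of which the learner knows.*

For $K\ge d$ we have $d\sqrt K\le K\sqrt d$. Since regret never exceeds $T$, the two bounds match up to logarithmic factors in the range of the lower bound. Smoother laws are harder, because they erase more of the evidence of a change of arm.

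## 4 DISCUSSION

Waiting out the delay once per arm is often unnecessary, and a learner can discover when this is so. With many arms and $T\ge Kd$, not knowing the law costs only logarithmic factors. With few arms, it can cost the entire benefit.

Some questions remain. For $d<K<d^{3/2}$, Corollary 1 obtains the term $d^2$ through monotonicity. We do not know whether a smaller, non-monotone term is valid in that range. Our upper bounds cover rewards that arrive in one piece, but our lower bounds use several pieces, and we do not claim them for the one-piece model. We assume a common law and a known bound $d$. Finally, Step 4 searches over all designs, and we make no claim of computational efficiency.

## 5 SOCIETAL IMPACT

This work is theoretical. It does indicate that delaying and aggregating outcomes may conceal less about individual actions than a system designer expects, even when the delay law is kept secret.

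## A PROOFS OF THEOREMS

We begin with seven lemmas. Two concern $\mathrm{df}$, three are for the upper bounds, and two are for the lower bounds.

**Lemma 1.** *The following hold for real or complex matrices.*

*(a) If $\|Q\|\le1$, then $\mathrm{df}(QM)\le\mathrm{df}(M)$. If $\|M\|\le1$, then $\mathrm{df}(M)\ge\|M\|_F^2/2$.*

*(b) $\mathrm{df}(M_1+M_2)\le\operatorname{rank}M_1+\|M_2\|_F^2$.*

*(c) $|\sqrt{\mathrm{df}(M)}-\sqrt{\mathrm{df}(M')}|\le\|M-M'\|_F$.*

*(d) $\ln\det(I+M^*M)\le(1+\ln(1+\|M\|^2))\,\mathrm{df}(M)$.*

*Proof.* Part (a) holds because contractions do not increase singular values, and $x/(1+x)\ge x/2$ on $[0,1]$. Part (b) follows from the Eckart–Young theorem. For (c), Mirsky's inequality says that the vector of singular values is $1$-Lipschitz from Frobenius norm to Euclidean norm, and $s\mapsto s/\sqrt{1+s^2}$ is $1$-Lipschitz. Part (d) follows from $\ln(1+x)\le\frac{x}{1+x}(1+\ln(1+x))$. ∎

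Thus $W_B(\Delta)$ is nondecreasing in $B$ and in $\Delta$. Part (b), and the design with the single slot $[d]$, give
$$\Big(1+\frac2{\Delta^2d}\Big)^{-1}\le W_B(\Delta)\le\min\{2B+1,\Delta^2d\}.\tag{2}$$

**Lemma 2.** *Let $Q$ be an $n\times n$ circulant matrix. Let the columns of $A$ be indicators of disjoint intervals of length $\ell$ that cover at least $n/4$ points. Suppose that at least $m$ frequencies $|k|\le n/(2\ell)$ have eigenvalues of modulus at least $1/(\Delta\sqrt\ell)$. Then $\mathrm{df}(\Delta QA)\ge m/20$.*

*Proof.* Multiply $\Delta Q$ on the left by a circulant contraction to obtain $\Pi/\sqrt\ell$, where $\Pi$ projects onto those frequencies. The matrix $M=\Pi A/\sqrt\ell$ has $\|M\|\le1$. At each of these frequencies, the Fourier sum of an interval of length $\ell$ has modulus at least $2\ell/\pi$. Hence
$$\|M\|_F^2\ge\frac1\ell\cdot\frac n{4\ell}\cdot\frac mn\cdot\frac{4\ell^2}{\pi^2}=\frac m{\pi^2}.$$
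Apply Lemma 1(a). ∎

**Probes.** A *run* lasts $3d$ rounds. It plays $r$ for $d$ rounds, then a chosen pattern for $d$ rounds, then $r$ again. It records the last $2d$ observations, which depend only on pulls in that run.

For a weight vector $w$ on these observations, Cauchy–Schwarz gives
$$\Big(\sum_uR_s(u)w_{s+u}\Big)^2\le\sum_uR_s(u)w_{s+u}^2.$$
Taking expectations and summing over the independent pulls shows that the recorded vector has covariance at most $I$.

A *probe* is specified by a design, together with an arm $a(S)$ and a sign $\epsilon_S$ for each slot. It consists of two runs. The first plays $a(S)$ on each positive slot, the second does so on each negative slot, and both play $r$ elsewhere. The difference of the recorded vectors is
$$y=\sum_S\epsilon_Sv_{a(S)}H\mathbf 1_S+\xi,\qquad\mathbb E\xi=0,\quad\operatorname{Cov}\xi\preceq2I,\tag{3}$$
conditionally on the past and on the specification. A probe takes $6d$ rounds.

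All estimates use median-of-means. For a statistic of variance $V$, it uses $O(L(1+V/\delta^2))$ independent copies to estimate the mean within $\delta$, with failure probability at most $(2KTd)^{-10}$. The random sampling in Screen has the same failure probability. By a union bound, failures contribute at most $1$ to the regret, and we ignore them below.

**Lemma 3.** *Suppose that the phase with parameter $\Delta$ estimates every $v_a$ within $\Delta$ in at most $n(\Delta)$ rounds, provided that $\|v\|_\infty\le8\Delta$. Then*
$$\mathrm{Reg}\le C+CL\sup_{\Delta\le1}\Delta\min\{T,n(\Delta)\}.$$

*Proof.* We show by induction that, at the start of each phase, a best arm is active and all active arms have gap at most $8\Delta$. This holds initially, and it implies $\|v\|_\infty\le8\Delta$. The elimination rule then keeps the best arm and leaves only gaps of at most $4\Delta$, as the next phase requires. At most $L$ phases have $\Delta\ge1/T$, and the others cost at most $8$ in total. ∎

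**Lemma 4.** *Fix a design and vectors $w_S\in\mathbb R^{2d}$. Let $P_{SS'}=w_S^\top H\mathbf 1_{S'}$ and $\sigma^2=\frac1K\sum_av_a^2$. Make a probe with independent uniform arms $a(S)\in[K]$ and signs $\epsilon_S$, and set*
$$Z_a=K\sum_{S:\,a(S)=a}\epsilon_Sw_S^\top y.$$
*Then $\mathbb EZ_a=v_a\operatorname{tr}P$, and*
$$\operatorname{Var}Z_a\le K\Big(v_a^2\sum_SP_{SS}^2+2\sigma^2\|P\|_F^2+2\sum_S\|w_S\|^2\Big).$$

*Proof.* Write $I_S=\mathbf 1\{a(S)=a\}$. By (3),
$$\frac{Z_a}K=v_a\sum_SI_SP_{SS}+\sum_{S\ne S'}\epsilon_S\epsilon_{S'}I_Sv_{a(S')}P_{SS'}+\Big(\sum_SI_S\epsilon_Sw_S\Big)^{\!\top}\xi.$$
The second term is centered given the arms, and the third is centered given the arms and signs. The three terms are therefore uncorrelated. The first has mean $v_a\operatorname{tr}P/K$ and variance at most $v_a^2\sum_SP_{SS}^2/K$. The second has variance at most
$$2\sum_{S\ne S'}\mathbb E[I_Sv_{a(S')}^2]P_{SS'}^2\le2\sigma^2\|P\|_F^2/K.$$
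The third has variance at most $2\sum_S\|w_S\|^2/K$. ∎

**Lemma 5.** *Let $\|v\|_\infty\le8\Delta$. Suppose that the learner has a real matrix $\hat H=\Pi_B\hat H$ and a design $A$ with*
$$f:=\mathrm{df}(\Delta\hat HA)>0,\qquad\Delta\|(\hat H-H_B)A\|_F\le\sqrt f/16.$$
*Then $O(L(1+K/f))$ probes estimate every $v_a$ within $\Delta$.*

*Proof.* Let $\hat M=\Delta\hat HA$, $M=\Delta H_BA$ and $Q=(I+\hat M\hat M^\top)^{-1}\hat M$. The singular value decomposition gives
$$\|Q\|\le1,\qquad\|Q\|_F^2\le f,\qquad\operatorname{tr}(Q^\top\hat M)=f,\qquad\|Q^\top\hat M\|_F^2\le f.$$
Use the columns of $\Delta Q/f$ as the vectors $w_S$ in Lemma 4. Since $Q=\Pi_BQ$, we have $P=Q^\top M/f$. Therefore
$$|\operatorname{tr}P-1|\le\frac{\|Q\|_F\|M-\hat M\|_F}{f}\le\frac1{16},\qquad\|P\|_F^2\le\frac4f,\qquad\sum_S\|w_S\|^2\le\frac{\Delta^2}f.$$
So $Z_a$ has bias at most $\Delta/2$ and variance $O(K\Delta^2/f)$. The same probes serve all arms. ∎

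**The Poisson game.** For rates $m\in[2,3]^K$, consider the game in which the observation at time $t$, given the past and $a_t$, is Poisson with mean $\sum_{s\le t}\nu(t-s)m_{a_s}$. Choose an integer $n_0=O(L)$ such that $T\Pr[\mathrm{Poi}(3)\ge n_0]\le1/4$. We run a learner in this game by dividing the observations by $n_0$. We will use
$$\mathrm{KL}(\mathrm{Poi}(x)\,\|\,\mathrm{Poi}(x'))\le(x-x')^2/x'.\tag{4}$$

**Lemma 6.** *Suppose that $m_i\ge m_a+\delta$ for all $a\ne i$. Suppose also that, in the first $N\le T$ rounds of the Poisson game, a learner pulls $i$ at most $N/2$ times in expectation. Then it has regret at least $c\delta N/L$ on some instance with law $\nu$.*

*Proof.* Let a pull of $a$ emit $\mathrm{Poi}(m_a)$ packets with independent delays drawn from $\nu$. Keep the first $n_0$ packets, each worth $1/n_0$. This is an instance with law $\nu$ and means $\mathbb E\min\{\mathrm{Poi}(m_a),n_0\}/n_0$. The derivative of this mean in $m_a$ is $\Pr[\mathrm{Poi}(m_a)<n_0]/n_0\ge3/(4n_0)$.

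If no packets were discarded, Poisson splitting would give exactly the Poisson game. The two processes can be coupled to agree with probability at least $3/4$. Hence the learner makes at least $N/4$ suboptimal pulls in expectation. ∎

Let $F_t=\sum_{u<t}\nu(u)$. For a sequence of arms, define $\psi_t\in\mathbb R^K$ by
$$\psi_t(i)=F_t^{-1/2}\sum_{s\le t}\nu(t-s)\mathbf 1\{a_s=i\},$$
with $\psi_t=0$ if $F_t=0$. Then $\|\psi_t\|^2\le F_t\le1$. Let $\Psi$ have rows $\psi_1,\dots,\psi_N$, and let
$$G_N(\Delta)=\max_{a_1,\dots,a_N}\ln\det(I+\Delta^2\Psi^\top\Psi).$$

**Lemma 7.** *Let $K\ge16$ and $0<\Delta\le1$, and suppose that $G:=G_N(\Delta)\le10^{-5}K$. For every learner there are rates $m\in[2,3]^K$ and an arm $i$, with $m_i\ge m_a+\Delta/4$ for all $a\neq i$, such that $i$ is pulled at most $N/4$ times in expectation in the first $N$ rounds of the Poisson game.*

*Proof.* We prove the bound on average over a distribution on $(m,i)$ that does not depend on the learner. We may therefore take the learner to be deterministic.

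For $x^1,x^2\in\{0,1\}^K$, set $\theta^j=\Delta x^j/4$ and $m_a=2+\theta^1_a+\theta^2_a$. Write each observation as $Y_t^1+Y_t^2$, where the $Y_t^j$ are conditionally independent Poisson variables with means $F_t+\sqrt{F_t}\,\psi_t^\top\theta^j$. Let $\mathcal Y$ record all these pairs. Rounds with $F_t=0$ carry no information and are omitted.

Draw $D\in\{1,2\}^K$ uniformly. For each $a$ independently, let $x_a^{D_a}$ be a uniform bit and let the other bit be zero.

*Step 1: the transcript carries little information.* Fix $D$, and let $\mathcal I$ be the mutual information between $(x^1,x^2)$ and $\mathcal Y$. We show that $\mathcal I\le22G$.

Let $V_t=I+\Delta^2\sum_{s\le t}\psi_s\psi_s^\top$ and $h_t=\Delta^2\psi_t^\top V_{t-1}^{-1}\psi_t\le1$. For a real sequence $f$, define the ridge prediction
$$\hat f_t=\Delta^2\psi_t^\top V_{t-1}^{-1}\sum_{s<t}\psi_sf_s.$$
We use the deterministic identity (Zhdanov and Kalnishkan, 2013)
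$$\sum_t\frac{(f_t-\hat f_t)^2}{1+h_t}=f^\top(I+\Delta^2\Psi\Psi^\top)^{-1}f.\tag{5}$$
It results from factoring the density of $\mathcal N(0,I+\Delta^2\Psi\Psi^\top)$ into successive conditionals. We also have $\sum_t\ln(1+h_t)=\ln\det V_N\le G$.

Put $\tilde\theta^j=\theta^j-\mathbb E\theta^j$, and write
$$\zeta_t^j:=\frac{Y_t^j-F_t}{\sqrt{F_t}}-\psi_t^\top\mathbb E\theta^j=f_t^j+e_t^j,\qquad f_t^j=\psi_t^\top\tilde\theta^j.$$
Given $\theta^1,\theta^2$ and the past, $e_t^j$ is centered with variance at most $2$.

Mutual information is at most the expected divergence from any fixed law of $\mathcal Y$. Choose the law with conditional Poisson means $F_t+\sqrt{F_t}\max\{0,\psi_t^\top\mathbb E\theta^j+\hat\zeta_t^j\}$. By (4) and the linearity of ridge prediction,
$$\mathcal I\le\sum_{j,t}\mathbb E(f_t^j-\hat\zeta_t^j)^2\le2\sum_{j,t}\mathbb E(f_t^j-\hat f_t^j)^2+2\sum_{j,t}\mathbb E(\hat e_t^j)^2.$$

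Let $U=I-V_N^{-1}$, so that $0\preceq U\preceq I$ and $\operatorname{tr}U\le G$. Applying (5) to $f^j$ gives
$$\sum_t(f_t^j-\hat f_t^j)^2\le2\,\tilde\theta^{j\top}U\tilde\theta^j/\Delta^2.$$
For the sequence $e^j$, the right side of (5) is at most $\sum_t(e_t^j)^2$. Since $h_t$ and $\hat e_t^j$ are predictable, taking expectations gives
$$\mathbb E\sum_t\frac{(\hat e_t^j)^2}{1+h_t}\le2\,\mathbb E\sum_t\frac{h_t}{1+h_t}\le2G.$$
With $\mathcal S=\mathbb E\sum_j\tilde\theta^{j\top}U\tilde\theta^j/\Delta^2$, we conclude that $\mathcal I\le4\mathcal S+16G$.

The matrix $U$ depends on $\mathcal Y$, so we bound $\mathcal S$ by a change of measure, as in Russo and Zou (2016). Hoeffding's lemma gives $\mathbb Ee^{w^\top\tilde\theta^j}\le e^{\Delta^2\|w\|^2/128}$. For a fixed $0\preceq U\preceq I$ and a standard Gaussian vector $z$,
$$\mathbb Ee^{16\tilde\theta^{j\top}U\tilde\theta^j/\Delta^2}=\mathbb Ee^{\sqrt{32}\,z^\top U^{1/2}\tilde\theta^j/\Delta}\le\mathbb Ee^{z^\top Uz/4}=\det(I-U/2)^{-1/2}\le e^{\operatorname{tr}U/2}.$$
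The vectors $\tilde\theta^1,\tilde\theta^2$ are independent given $D$. The Donsker–Varadhan inequality, applied to their posterior given $\mathcal Y$, yields $16\mathcal S\le\mathcal I+G$. Hence $\mathcal I\le\mathcal I/4+65G/4$, and so $\mathcal I\le22G$.

*Step 2: a planted arm is not found.* This step follows Bar-Yossef et al. (2004). Fix $i$ and $D_{-i}$. Let $P_{bb'}$ be the law of $\mathcal Y$ when $(x_i^1,x_i^2)=(b,b')$ and the other coordinates are drawn as above. Write $\mathsf h^2(P,P')=1-\sum\sqrt{PP'}$ for the squared Hellinger distance.

The probability of a transcript is a function of $x^1$ times a function of $x^2$. Moreover, $x^1_{-i}$ and $x^2_{-i}$ are independent given $D_{-i}$. So $P_{00}P_{11}=P_{01}P_{10}$ pointwise, and $\mathsf h(P_{00},P_{11})=\mathsf h(P_{01},P_{10})$.

Suppose a uniform bit selects a sample from $P$ or $P'$. The mutual information between bit and sample is at least $\mathsf h^2(P,P')/2$, by $\mathrm{KL}\ge2\mathsf h^2$ and the triangle inequality. Therefore
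$$I(x_i^1,x_i^2;\mathcal Y\mid D)\ge\tfrac14\mathbb E\big[\mathsf h^2(P_{00},P_{10})+\mathsf h^2(P_{00},P_{01})\big]\ge\tfrac18\mathbb E\,\mathsf h^2(P_{00},P_{11}).$$
The coordinates are independent given $D$, so the left sides sum to at most $22G$. Since $\mathrm{TV}\le\sqrt2\,\mathsf h$, the average of $\mathrm{TV}(P_{00},P_{11})$ over $i$ and $D_{-i}$ is at most $4\sqrt{22G/K}\le1/8$.

Each pair $(x^1_i,x^2_i)$ equals $(0,0)$ with probability $1/2$, independently of the others. Hence the expected number of pulls of $i$ under $P_{00}$ averages at most $2N/K\le N/8$. Under $P_{11}$ it thus averages at most $N/4$. In that case the rate of arm $i$ exceeds all the others by at least $\Delta/4$. ∎

### A.1 Proof of Theorem 4

For the upper bound, apply Lemma 5 in each phase with $\hat H=H$ and an optimal design. The phase takes $O(L(d+Kd/W(\Delta)))$ rounds, and Lemma 3 gives the claim.

For the lower bound, we bound $G_N(\Delta)$. The function $\ln\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. The rows $t<d$ of $\Psi$ therefore contribute at most $d$. All other rows have $F_t=1$.

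Cut the pulls into $\lceil N/d\rceil$ windows of length $d$. Let $A_j$ be the $d\times K$ indicator matrix of the arms pulled in window $j$. Its nonzero columns form a design. Windows of equal parity affect disjoint rows, so
$$\sum_{d\le t\le N}\psi_t\psi_t^\top\preceq2\sum_jA_j^\top H^\top HA_j.$$
By Lemma 1(d) and $W(\Delta)\le d$,
$$G_N(\Delta)\le CL\big(d+NW(\Delta)/d\big).$$
If $K\ge CLd$ with $C$ large enough, Lemma 7 applies with $N=\min\{T,\lfloor cKd/(LW(\Delta))\rfloor\}\ge1$. Lemma 6 then gives $\mathrm{Reg}^*(\nu)\ge c\Delta N/L$. Take the supremum over $\Delta$. ∎

### A.2 Proof of Theorem 5

Fix a phase with $\|v\|_\infty\le8\Delta$. Let $\tau_g=64C_1\Delta/\sqrt g$, where $C_1\ge1$ is the absolute constant in Train below. Every level $g\ge2$ satisfies $g^2\le\Delta^2d$ and $g\le K/g$.

**Screen.** Draw $CLg$ arms uniformly from $[K]$. Probe a sampled arm $a$ on the single positive slot $[d]$. By (3), $\mathbf 1^\top y/d$ has mean $v_a$ and variance at most $4/d\le\tau_g^2$. So $O(L)$ probes estimate $v_a$ within $\tau_g/2$. Return as pilot any arm whose estimate has modulus at least $3\tau_g/2$.

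A pilot satisfies $|v_b|\ge\tau_g$. If no pilot is returned, every sampled arm has $|v_a|<2\tau_g$. Outside a failure event, at most a $1/g$ fraction of all arms then have $|v_a|\ge2\tau_g$, and so
$$\sigma^2\le4\tau_g^2+64\Delta^2/g=O(\Delta^2/g).\tag{6}$$
Screening uses $O(L^2g)=O(L^2K/g)$ probes.

**Pool.** The bound (6) holds when no pilot is found, and it holds trivially when $g=1$. Use $g$ slots of size $n=\lfloor d/g\rfloor$, and set $w_S=\mathbf 1/(gn)$ in Lemma 4. Each column of $H$ sums to one, so $P_{SS'}=1/g$ for every law. Hence
$$\operatorname{tr}P=\|P\|_F^2=1,\qquad\sum_SP_{SS}^2=1/g,\qquad\sum_S\|w_S\|^2\le8g/d.$$
The statistic $Z_a$ is unbiased, with variance $O(K\Delta^2/g+Kg/d)$. It follows that $O(L(K/g+K/(\Delta^2d)))$ probes estimate every $v_a$ within $\Delta$.

**Train.** For each $0\le k\le B_g$, let $\omega=\pi k/d$. Choose $S\subseteq[d]$ with $|\sum_{s\in S}e^{-i\omega s}|\ge d/\pi$. Such a set exists: take the points that lie in a uniformly random half-plane through the origin, and average.

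Probe the pilot on the single positive slot $S$. By (3), the ratio
$$\sum_ty_te^{-i\omega t}\Big/\sum_{s\in S}e^{-i\omega s}$$
has mean $v_b\varphi_k$ and mean squared error at most $4\pi^2/d$. Treating real and imaginary parts separately, $O(L)$ probes give $z_k$ with
$$|z_k-v_b\varphi_k|\le C_1/\sqrt d\le\tau_g/2.$$
The values $z_0$ and, if it is needed, $z_d$ are real. Set $\hat\varphi_k=z_k/z_0$. Since $\varphi_0=1$, $|\varphi_k|\le1$ and $|z_0|\ge\tau_g/2$,
$$|\hat\varphi_k-\varphi_k|\le\frac{4C_1}{\tau_g\sqrt d}=\frac{\sqrt g}{16\Delta\sqrt d}.$$

Extend $\hat\varphi$ by conjugate symmetry, and by zero for $|k|>B_g$. Let $\hat H$ consist of the first $d$ columns of the resulting real circulant matrix. Every design then satisfies
$$\Delta\|(\hat H-H_{B_g})A\|_F\le\sqrt g/16.\tag{7}$$
Training uses $O(LK/g)$ probes.

**Decode.** If some design has $\mathrm{df}(\Delta\hat HA)\ge g$, then (7) allows us to apply Lemma 5, which uses $O(LK/g)$ probes. By (7) and Lemma 1(c), such a design exists whenever $W_{B_g}(\Delta)\ge4g$.

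We now prove part (a). Fix $B$. The loop stops at $g=1$ at the latest. It also stops at any level with $gB\le K$ and $4g\le W_B(\Delta)$, because then $B_g\ge B$. The last level $\hat g$ therefore satisfies
$$\frac1{\hat g}\le C\Big(\frac1{\Delta\sqrt d}+\frac1{\sqrt K}+\frac BK+\frac1{W_B(\Delta)}\Big).$$
Summing over the levels, the phase uses $O(L^2K/\hat g+LK/(\Delta^2d))$ probes, each of $6d$ rounds. By (2),
$$\frac K{\Delta^2}\le\frac{Kd}{W_B(\Delta)},\qquad\sqrt K\le2B+1+\frac K{W_B(\Delta)}.$$
The length of the phase is thus at most
$$CL^2\Big(\frac{Kd}{W_B(\Delta)}+\frac{K\sqrt d}\Delta+d(B+1)\Big).$$
Lemma 3 gives (a).

For part (b), suppose first that $K\ge CLd$. Take $B=d$ and use Theorem 4. Otherwise, take $B=0$. By (2), $\Phi_0\le Kd+\min\{T,\sqrt{2KT}\}$. The claim follows from (1) and $Kd\le CLd\min\{K,d\}$. ∎

### A.3 Proof of Theorem 6

All horizons below satisfy $T\le Kd$, so $L\le2L_0$.

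**The family.** Choose a prime $q\in[d/(8L_0),d/(4L_0)]$. Let $\nu_0$ be the law of a sum of independent variables, of which $L_0$ are uniform on $\{0,\dots,q-1\}$ and one is uniform on $\{0,\dots,2L_0q-1\}$. In this proof, $F_t$ refers to $\nu_0$.

The law $\nu_0$ is supported below $3L_0q$ and is uniform modulo $q$. It is at most $1/(2L_0q)\le4/d$ everywhere, and it equals $1/(2L_0q)$ on $[L_0q,2L_0q)$. Let $J$ be the set of integers in $[(2L_0-1)q,\,2L_0q)$. Then $F_t\ge1/4$ for $t>\min J$.

Set $\ell=\lfloor q/\lambda\rfloor$ in case (a) and $\ell=\lfloor\sqrt d/\lambda\rfloor$ in case (b). Let $\eta=2\lambda/\sqrt\ell$. In both cases $\lambda^4\le\ell\le q$, so $\eta\le2/\lambda\le1/(4L_0)$.

For $\alpha\in\mathbb Z_q\setminus\{0\}$ and $\beta\in\mathbb Z_q$, define
$$\rho(u)=\mathbf 1\{u\in J\}\Big(\frac{\mathbf 1\{u\bmod q\in\beta+\alpha\{0,\dots,\ell-1\}\}}\ell-\frac1q\Big),\qquad\nu_{\alpha\beta}=\nu_0+\eta\rho.$$
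These are probability laws with $\nu_{\alpha\beta}\ge\nu_0/2$. They form $\mathcal N$.

Let $(\alpha,\beta)$ be uniform. Affine maps act transitively on ordered pairs of distinct points of $\mathbb Z_q$, and $\rho$ sums to zero. So on $J$ the matrix $\mathbb E\rho\rho^\top$ is a multiple of $I-\mathbf 1\mathbf 1^\top/q$. Its trace is $1/\ell-1/q$. Hence, for every fixed $f$,
$$\mathbb E\Big(\sum_u\rho(u)f(u)\Big)^2\le\frac1{\ell q}\sum_{u\in J}f(u)^2.\tag{8}$$

**Informed learners.** Fix $\nu_{\alpha\beta}$. Let $I_1,\dots,I_{\lfloor q/\ell\rfloor}$ be disjoint intervals of length $\ell$ in $\mathbb Z_q$, and use the slots
$$S_j=\{s\in[d]:s\bmod q\in\alpha I_j\}.$$
Since $d-q\ge3L_0q$, the rows $d-q<t\le d$ of $HA$ are the cyclic convolutions of the indicators of the sets $\alpha I_j$ with the reduction of $\nu_{\alpha\beta}$ modulo $q$.

Relabel these rows by $t=\beta+\alpha t'$. They become the convolutions of the indicators of the $I_j$ with
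$$(1-\eta)\,\mathrm{Unif}(\mathbb Z_q)+\eta\,\mathrm{Unif}\{0,\dots,\ell-1\}.$$
At the frequencies $|k|\le q/(2\ell)$, the eigenvalues of this convolution have modulus at least $\eta/2=\lambda/\sqrt\ell$. There are at least $q/(2\ell)$ such frequencies. Lemmas 1(a) and 2 give $W(\Delta)\ge q/(40\ell)$ for all $\Delta\ge1/\lambda$.

Therefore $\Phi\le T/\lambda+320L_0K\ell$. In both cases, $K\ell$ and $d$ are at most $\Gamma/\lambda$. For any $T\le\Gamma$, Theorem 4 now gives $\mathrm{Reg}^*(\nu_{\alpha\beta})\le CL_0^3\Gamma/\lambda$.

**Blind learners, case (a).** Let $T=\lfloor cKd/L_0^2\rfloor$ for a small constant $c$. We first bound $G_T(1)$ for $\nu_0$.

The $T\times T$ matrix $(\nu_0(t-s))$ is a submatrix of a circulant matrix of size $n=T+d$. Its eigenvalue at a frequency $0<|k|\le n/2$ has modulus at most $(n/(2q|k|))^{L_0}$. So $(\nu_0(t-s))$ is a matrix of rank at most $2n/q+1$ plus a matrix of norm at most $2^{-L_0}\le1/T$.

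The rows of $\Psi$ with $F_t<1/T$ have total squared norm at most $1$. In the other rows, the factor $F_t^{-1/2}$ is at most $\sqrt T$. The indicator matrix of the arms has Frobenius norm $\sqrt T$. Hence $\Psi$ is a matrix of rank at most $2n/q+1$ plus a matrix of squared Frobenius norm at most $2$. By Lemma 1(b) and (d),
$$G_T(1)\le CL_0^2(1+T/d)\le10^{-5}K,$$
where the last step uses $K\ge\lambda$ and the choice of $T$.

Fix a blind learner. Lemma 7 supplies rates $m$ and an arm $i$, better than the others by $1/4$, that is pulled at most $T/4$ times in expectation under $\nu_0$. Let $P_0$ and $P_{\alpha\beta}$ be the laws of the Poisson game with these rates under $\nu_0$ and $\nu_{\alpha\beta}$.

Their conditional means differ only for $t>\min J$, where both are at least $1/4$. The law of the actions under $P_0$ does not depend on $(\alpha,\beta)$. The chain rule, (4) and (8) therefore give
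$$\mathbb E_{\alpha,\beta}\mathrm{KL}(P_0\|P_{\alpha\beta})\le\frac{36\eta^2T}\ell=\frac{144\lambda^2T}{\ell^2}\le\frac{C\lambda^4K}d\le\frac C\lambda\le\frac18.$$
By Pinsker's inequality, some $P_{\alpha\beta}$ is within total variation $1/4$ of $P_0$. Under it, $i$ is pulled at most $T/2$ times in expectation. Lemma 6 gives regret at least $cKd/L_0^3$.

**Blind learners, case (b).** Let $n=\lfloor\sqrt d/20\rfloor$ and $T=\lfloor Kn/8\rfloor$. Let $N_i$ count the pulls of arm $i$, and let $\chi_i(s)$ indicate that round $s$ is one of its first $n$ pulls. Write $(f*f')_t=\sum_{s=1}^tf(t-s)f'(s)$.

Let $P_0$ be the Poisson game with law $\nu_0$ and all rates equal to $2$. Let $P_{i\alpha\beta}$ be the game with law $\nu_{\alpha\beta}$, rate $3$ for arm $i$, and rate $2$ otherwise. Let $P'_{i\alpha\beta}$ be the same game, except that arm $i$ returns to rate $2$ after $n$ pulls. The last two games agree until the $(n+1)$st pull of $i$ is chosen, so they give $\{N_i>n\}$ the same probability.

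Under $P'_{i\alpha\beta}$, the conditional mean at time $t$ is at least $F_t$. It differs from the mean under $P_0$ by
$$2\eta(\rho*1)_t+(\nu_0*\chi_i)_t+\eta(\rho*\chi_i)_t.$$
The terms involving $\rho$ vanish unless $F_t\ge1/4$. By (4), $\mathrm{KL}(P_0\|P'_{i\alpha\beta})\le3(E_1+E_2+E_3)$, where
$$E_1=16\eta^2\sum_t(\rho*1)_t^2,\qquad E_2=\mathbb E_0\sum_{t:F_t>0}\frac{(\nu_0*\chi_i)_t^2}{F_t},\qquad E_3=4\eta^2\,\mathbb E_0\sum_t(\rho*\chi_i)_t^2.$$
We bound these on average over uniform $(i,\alpha,\beta)$.

For $E_2$, note that $(\nu_0*\chi_i)_t\le4n/d$ and $\sum_i(\nu_0*\chi_i)_t\le F_t$. So its average is at most $4nT/(Kd)\le1/800$.

For $E_3$, inequality (8) bounds the average by $4\eta^2n/\ell\le C\lambda^4/\sqrt d\le C/\lambda^3$.

For $E_1$, we use a discrepancy bound of Erdős–Turán type. Identify $J$ with $\mathbb Z_q$, and let $|k|_q$ be the distance from $k$ to the nearest multiple of $q$. At a frequency $k\ne0$, the Fourier sum of an interval has modulus at most $q/(2|k|_q)$, and that of $\rho$ has modulus at most $q/(2\ell|\alpha k|_q)$. By Parseval's identity,
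$$\mathbb E\max_t|(\rho*1)_t|\le\sum_{k=1}^{q-1}\frac1{2|k|_q}\,\mathbb E\frac q{2\ell|\alpha k|_q}\le\frac{CL_0^2}\ell,$$
because $\alpha k$ is uniform on the nonzero residues. At most $q$ values of $t$ have $(\rho*1)_t\ne0$. Thus
$$\mathbb E\sqrt{E_1}\le C\eta\sqrt q\,L_0^2/\ell\le CL_0^2\lambda^{5/2}d^{-1/4}\le CL_0^2/\lambda.$$

Pinsker's inequality bounds $\mathrm{TV}(P_0,P'_{i\alpha\beta})$ by $\sqrt{3/2}\,(\sqrt{E_1}+\sqrt{E_2}+\sqrt{E_3})$. This averages at most $1/8$ when $\lambda/L_0^2$ is large enough. Also, $P_0(N_i>n)$ averages at most $T/(Kn)\le1/8$.

So some triple has $P_{i\alpha\beta}(N_i>n)\le1/4$. For that triple, $\mathbb EN_i\le n+T/4\le T/2$. Lemma 6 gives regret at least $cK\sqrt d/L_0$. ∎

*Proof of Corollary 1.* Here $L_0=\Theta(\log d)$. Take $\lambda=(\log d)^{c_0+7}$. For large $d$, the quantity $L^{c_0}\mathrm{Reg}^*(\nu)$ in Theorem 6 is at most half of the blind lower bound. Hence $E(K,d)\ge\Gamma/\mathrm{polylog}(d)$ in both cases.

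Case (a) gives $E(K,d)\ge Kd/\mathrm{polylog}(d)$ for $\lambda\le K\le d/\lambda^5$. By monotonicity, $E(K,d)\ge d^2/\mathrm{polylog}(d)$ for all larger $K$. Case (b) gives $E(K,d)\ge K\sqrt d/\mathrm{polylog}(d)$ for $K\ge d$. For $K<d$, the term $K\sqrt d$ is at most $d\min\{K,d\}$. ∎

### A.4 Proof of Theorem 7

In this proof, constants may depend on $p,\kappa_1,\kappa_2$. Write $x=\Delta^2d$ and $\gamma=1/(2p+1)$.

Fix $B\ge1$, and let $b=\min\{B,\lfloor cx^\gamma\rfloor\}$ for a small constant $c$. Suppose that $b\ge1$. Use as slots $\lfloor d/\ell\rfloor$ intervals of length $\ell=\lfloor d/b\rfloor$. Every odd $k\le b$ satisfies $k\le d/\ell$ and
$$|\varphi_k|\ge\kappa_1b^{-p}\ge\frac1{\Delta\sqrt\ell}.$$
Lemma 2, with $n=2d$, gives $W_B(\Delta)\ge b/40$. Using (2) when $b=0$, we obtain in all cases
$$\frac1{W_B(\Delta)}\le C\Big(\frac1B+x^{-\gamma}+\frac1x\Big).$$
Since $2\gamma\le1$, it follows that
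$$\Phi_B\le C\big(Kd/B+Kd^{1-\gamma}+\sqrt{KT}\big).$$
The upper bound follows from Theorem 5(a) with $B=\min\{d,\lceil\sqrt K\rceil\}$, because $K\sqrt d\le Kd^{1-\gamma}$.

For the lower bound, write $H=H_B+(H-H_B)$ with $B=\lceil d^\gamma\rceil$. Lemma 1(b) gives
$$W(1)\le2B+1+\kappa_2^2\,dB^{-2p}\le Cd^\gamma.$$
Hence $\Phi\ge c\min\{T,Kd^{1-\gamma}\}$. Combine this with Theorem 4 and (1). ∎
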